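# An Almost-Linear Strongly Polynomial Approximation Scheme for Min-Cost Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

For a network with $m$ edges and arbitrary real capacities and costs, the best published bound for the minimum-cost flow problem is roughly $m^2$ operations. Almost-linear algorithms are known, but their running time grows with the number of digits in the data.

We remove this dependence at the price of a small error in the cost. For every fixed $\eta>0$ we give a deterministic algorithm that uses $O(m^{1+\eta}\log(1/\epsilon))$ arithmetic operations on any finite real data. It returns a circulation that satisfies all capacities exactly. Its cost exceeds that of an optimal circulation $x^*$ by at most $\epsilon\sum_e|d(e)x^*(e)|$, where $d$ is the cost vector. When the costs and lower capacities are nonnegative, this is a $(1+\epsilon)$-approximation. If each capacity may be missed by a relative error $\epsilon$, the expected number of operations drops to $m(\log m)^{O(1)}\log(1/\epsilon)$.

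Like the algorithm of Galil and Tardos, ours repeatedly solves a rounded problem with small integer data. The difference is that each rounded problem treats all orders of magnitude at once.

## 1. Introduction

In the minimum-cost flow problem one looks for the cheapest among the maximum flows of a network. We work with the equivalent problem on circulations.

Let $G=(V,E)$ be a connected directed graph with $n$ vertices and $m$ edges, finite real *capacities* $f\le g$, and real *costs* $d$. For $x\in\mathbb R^E$, let $\partial x(v)$ be the sum of $x$ over the edges leaving $v$ minus the sum over the edges entering $v$. We call $x$ a *circulation* if $\partial x=0$, and a *feasible* circulation if also $f\le x\le g$. The problem $P(f,g,d)$ is to minimize $dx$ over the feasible circulations. We write
$$\|x\|_d=\sum_{e\in E}|d(e)x(e)|.$$

We count additions, subtractions, multiplications, divisions and comparisons. An approximation scheme with error $0<\epsilon\le1/2$ is *strongly polynomial* if the number of operations is polynomial in $m$ and $\log(1/\epsilon)$, and if on rational data the numbers it generates have size polynomial in the input size and $\log(1/\epsilon)$.

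Edmonds and Karp [EK] gave the first polynomial algorithm for the problem, and Tardos [Ts] the first strongly polynomial one. Galil and Tardos [GT] reduced the bound to $O(n^2(m+n\log n)\log n)$. Orlin [O1] reduced it to $O(m(m+n\log n)\log n)$, which is the best published strongly polynomial bound. Even for maximum flow the best published general bound is $O(mn)$ [KRT], [O2]; see [DOSV] for special classes of networks.

For integer data bounded by a polynomial in $m$, the problem can be solved in time $m^{1+o(1)}$ [CKLPPS], also deterministically [B+]. A recent preprint [NL] gives expected time $m(\log m)^{O(1)}$. These bounds do not extend to real data by simple rounding, even if we accept a small relative error. Suppose that the $i$-th part of a network has capacities near $T^i$ and costs near $T^{-i}$, for a huge $T$. All parts contribute comparably to the cost, and any single unit of rounding erases most of them. Moreover, the optimal cost may depend on a tiny difference between two large sums of capacities. Bringmann, Künnemann and Węgrzycki [BKW] studied the corresponding question of approximation without scaling for shortest paths.

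We prove the following two theorems.

**Theorem 1.1.** *For every fixed $\eta>0$ there is a deterministic strongly polynomial approximation scheme that uses $O(m^{1+\eta}\log(1/\epsilon))$ operations. It either reports correctly that $P(f,g,d)$ is infeasible, or returns a feasible circulation $x$ such that*
$$dx\le dx^*+\epsilon\|x^*\|_d\quad\text{for every feasible circulation }x^*.\tag{$*$}$$

**Theorem 1.2.** *There is a randomized strongly polynomial approximation scheme that uses $m(\log m)^{O(1)}\log(1/\epsilon)$ expected operations. Given a feasible $P(f,g,d)$, it returns a circulation $x$ that satisfies $(*)$ and $f-\epsilon|f|\le x\le g+\epsilon|g|$. If $f\le0\le g$, then $x$ is feasible.*

When $d\ge0$ and $f\ge0$, condition $(*)$ says that the cost is within a factor $1+\epsilon$ of the optimum. This covers the transportation problem with nonnegative costs. When $d\le0$ and $f=0$, it says that the profit is within a factor $1-\epsilon$ of the optimum. When positive and negative costs cancel, the error is measured against $\|x^*\|_d$ and not against $|dx^*|$. We do not obtain an exact minimum-cost circulation within these bounds.

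An iteration in [GT] chooses one unit, rounds, and solves the rounded problem. We instead round a separate minor of the graph for each order of magnitude. Every edge lies in a constant number of these minors, so together they form one small integer problem. Two such problems reduce the duality gap by a constant factor. The grouping by magnitude resembles the layers of Vavasis and Ye [VY].

This process needs a starting point whose cost is not too far from optimal. For Theorem 1.1 we find one by a recursion modeled on Tarjan's hierarchical clustering algorithm [Tn]. The recursion needs exact maximum flows with real data. The published algorithms are too slow for this purpose, so we supply a subroutine.

Section 2 collects the tools and Section 3 states the algorithm. Sections 4 and 5 establish its correctness and its time bound. The Appendix contains the maximum flow subroutine.

## 2. Preliminaries

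In each procedure, $m$ is a power of two that bounds the numbers of vertices and edges of the graph at hand, and is within a constant factor of its size. We assume that $m$ exceeds a suitable constant and that $\epsilon$ is a power of two. For a function $b$ on the vertices, $b(S)$ is its sum over $S$.

A *network* is a directed graph without capacities, with *supplies* $b$ satisfying $b(V)=0$, and with costs $c$. A *flow* is a vector $x\ge0$ with $\partial x=b$. A *tension* is a vector $t(uv)=p(u)-p(v)$, where $p$ is a *potential* on the vertices. A *slack vector* is a vector $s=c+t\ge0$ with $t$ a tension.

The *gap* $xs$ is an upper bound on the amount by which $cx$ exceeds the optimum. If the optimum is finite, some pair has gap zero. Circulations are orthogonal to tensions, so for a circulation $z$ and a tension $t$,
$$(x+z)(s+t)=xs+sz+xt.\tag{1}$$

To *remove the capacity* of an edge $vw$ with bounds $[0,u]$, we replace the edge by a new vertex with supply $-u$. The new vertex is entered from $v$ at the cost of the edge and from $w$ at cost zero. We also add $u$ to the supply of $w$. Removing all capacities gives an acyclic network.

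The next two lemmas are classical; see [Sc].

**Lemma 2.1.** Every circulation $z$ is a sum of at most $m$ positive multiples of signed cycles, each agreeing in sign with $z$. Every tension has such a decomposition into tensions with entries $0,\pm1$.

A vertex set is *closed* for an edge set $F$ if no edge of $F$ leaves it. Let $\delta(F)$ be the maximum of $b(S)$ over the sets $S$ closed for $F$.

**Lemma 2.2.** The minimum of $\|b-\partial y\|_1$ over the vectors $y\ge0$ supported on $F$ is $2\delta(F)$. In particular, $F$ supports a flow if and only if $\delta(F)=0$.

We call a minimizer a *maximum flow on $F$*. An *integer problem* asks for an optimal flow and an optimal potential in a graph of size $O(m)$ whose data are integers of absolute value $m^{O(1)}$.

**Lemma 2.3.** An integer problem can be solved deterministically in time $m^{1+o(1)}$ [CKLPPS], [B+], and in expected time $m(\log m)^{O(1)}$ [NL, Theorem 2.1].

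The second bound is used only for Theorem 1.2. The following theorem is proved in the Appendix and is used only for Theorem 1.1.

**Theorem 2.4.** *For every fixed $\eta>0$, a maximum flow with real supplies can be found deterministically in $O(m^{1+\eta})$ operations.*

We also use three routines that take $O(m\log m)$ operations each.

— Given $z\in\mathbb R^E$, orient each edge by the sign of $z$ and cancel directed cycles until none remains [ST]. This preserves $\partial z$ and moves each entry toward zero.

— Given edge weights, find the nested strong components of the subgraphs defined by all weight thresholds [Tn].

— Given two lists of $O(m)$ nonnegative numbers, select the pairwise product of a given rank [FJ].

Finally, a *scale list of ratio $K$* for a finite set of positive numbers is a sequence $w_1<\dots<w_r$ with $w_{i+1}\ge Kw_i$, such that each number $a$ of the set satisfies $w_i\le a<2Kw_i$ for the largest $w_i\le a$. To build one, take the smallest remaining number $a$, choose any $w\in[a/2,a]$, discard the numbers below $2Kw$, and repeat.

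## 3. The algorithm

We state three procedures and then the main algorithm.

**Procedure Refine.** The input is a circulation problem with bounds $0\le z\le u$ and costs $c$, a positive number $\Gamma_0\ge\sum_{c(e)<0}|c(e)|u(e)$, and a permitted additive error.

Delete the edges of capacity zero, and then the edges on no directed cycle. Remove the capacities. Let $x$ be the flow corresponding to $z=0$. Give the old vertices potential zero and the vertex replacing $e$ potential $\min(0,c(e))$. The resulting slack vector $s$ satisfies $xs\le\Gamma_0$.

Put $\Gamma=\Gamma_0$, $\theta=2^{-14}m^{-3}$ and $P=2/\theta^2$. Repeat Steps A–C until $\Gamma$ is at most the permitted error.

*Step A (balancing):*

— Choose a scale list $w_1,\dots,w_r$ of ratio $10m$ for the positive finite numbers among the $x(e)$ and $\Gamma/s(e)$.

— Let $H_i$ consist of the edges with $s(e)w_i\le\Gamma$ and the reverses of the edges with $x(e)\ge w_i$. Let $H_{r+1}$ consist of the edges with $s(e)=0$. Call the strong components of $H_i$ the *$i$-parts*. The *level* of an edge is the largest $i$ for which it lies on a directed cycle of $H_i$.

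— Add $\theta w_i$ to $x$ on each edge of level $i$.

— For $i=1,\dots,r$, do the following in each $i$-part, with its $(i+1)$-parts contracted. Send the surpluses to a root along an in-tree of $H_i$. Then send them from the root to the deficits along an out-tree of $H_i$.

— In each $i$-part, number the $(i+1)$-parts from $0$ upward so that the edges of $H_{i+1}$ between them lead to smaller numbers. Raise the potential on each $(i+1)$-part by its number times $\theta\Gamma/w_i$.

*Step B (solving the rounded problems):* Perform this step twice. The first time, put $(u,q)=(x,s)$ and let the unknown $z$ be a circulation. The second time, put $(u,q)=(s,x)$ and let $z$ be a tension.

— Choose a scale list of ratio $P$ for the numbers $u(e)$. For each scale $w$, call an edge *small* if $u(e)<w/P^3$, *large* if $u(e)>P^5w$, and *present* otherwise.

— For each $w$, consider minimizing $\sum_{e\text{ present}}q(e)z(e)$. The vector $z$ must vanish on small edges and satisfy
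$$-\min(u(e),P^3w)\le z(e)\le P^3w$$
on present edges. It is unrestricted on large edges.

— Round these bounds toward zero to multiples of $w/P^5$. Round the $q(e)$ to multiples of $\Gamma/(P^5w)$. Find an optimal solution $z_w$ of the rounded problem whose entries have absolute value at most $mP^3w$. (See Lemma 5.1.)

— Return $\frac1{10}\sum_wz_w$.

*Step C:* Add the circulation returned to $x$ and the tension returned to $s$. Multiply $\Gamma$ by $15/16$.

**Procedure Shortfall.** Each edge has a target $f(e)$ and an interval containing zero. If $f(e)>0$, the lower end of the interval is zero. The *shortfall* of a circulation $x$ within these intervals is
$$\sum_{f(e)>0}\max\bigl(0,\,1-x(e)/f(e)\bigr).$$
To minimize it, split each edge into at most two parallel or opposite edges with lower bound zero. If $f(e)>0$, let the first $f(e)$ units cost $-1/f(e)$ each. All other costs are zero. Call Refine with $\Gamma_0=m$.

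**Procedure Order.** The input is a network that has a flow, with edge labels in $\{0,\dots,2^r-1\}$. If $r=0$, find a flow, cancel its cycles, and return it. Otherwise put $h=2^{r-1}$ and call an edge *low* if its label is below $h$.

— Find a maximum flow $y$ on the low edges, and let $\delta=\|b-\partial y\|_1/2$.

— Take the low edges together with the reverses of those with $y(e)>2\delta$. Call the strong components of this graph *blocks*.

— Let $N_1$ consist of the low edges inside blocks. Its supplies are $\partial y_1$, where $y_1$ is the restriction of $y$ to these edges.

— Obtain $N_2$ from the input network by contracting the blocks, deleting loops, and replacing each label $j$ by $\max(j-h,0)$.

— Apply Order to $N_1$ and $N_2$, obtaining $x_1$ and $x_2$. Cancel the cycles of $x_2-y$ in $N_2$, and call the result $z$.

— Put $x=y+z$ on the edges of $N_2$, and $x=0$ on the edges in neither network. Find values $x_1'\ge0$ on $N_1$ that complete $x$ to a flow. Cancel the cycles of $x_1'-x_1$, obtaining $z'$. Put $x=x_1+z'$ on $N_1$ and return $x$.

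**The main algorithm.** We begin with Step 0 for Theorem 1.1 and with Step 0′ for Theorem 1.2. Each produces a circulation $x^0$ and a number $Q$.

*Step 0 (an exact start):*

— Let $a(e)$ be the point of $[f(e),g(e)]$ nearest to zero. Write the unknown circulation as $a+z^+-z^-$, with $0\le z^+\le g-a$ and $0\le z^-\le a-f$. Give $z^+(e)$ and $z^-(e)$ cost $|d(e)|$, and remove the capacities. Let $m'$ be the size bound of this network.

— If the network has no flow, STOP: the problem is infeasible.

— Label the edges $0,1,2,\dots$ in order of nondecreasing cost and call Order. Let $x^0$ be the corresponding circulation, and put $Q=m'(3m'^2)^{\log_2m'}$.

*Step 0′ (an approximate start):*

— Reverse the edges with $g(e)<0$. The *candidates* are zero and the products $|d(e)|f(e')$ with $f(e')>0$.

— To test a candidate $B$, call Shortfall with error $\epsilon/2$ and with the intervals given by $\min(f,0)\le x\le g$ and $|d(e)x(e)|\le mB$. Accept $B$ if the shortfall found is at most $\epsilon$.

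— By binary search, find an accepted candidate whose predecessor, if any, is rejected. Let $x^0$ be the circulation found for it. Replace $f$ by $\min(f,x^0)$ and put $Q=2m^4/\epsilon$.

*Step 1 (finding the size of the improvement):*

— Put $\epsilon_1=\epsilon/(Q+1)$. Form the residual graph of $x^0$, with capacities $u$ and costs $c$. Let $R(B)$ be the problem of maximizing the *gain* $-cz$ over the circulations with $0\le z\le u$ and $|c(e)|z(e)\le B$ for all $e$.

— The candidates are now the positive products $|c(e)|u(e')$. To test $B$, apply Refine to $R(B)$ with $\Gamma_0=2mB$ and error $\epsilon_1B/(2m)$. Accept $B$ if the gain found is at least $\epsilon_1B/(2m)$.

— If there is no candidate, or the smallest one is rejected, output $x^0$. Otherwise find by binary search an accepted candidate $B$ whose successor, if any, is rejected.

*Step 2 (the final improvement):*

— Put $B'=m^2B/\epsilon_1$. Apply Refine to $R(B')$ with $\Gamma_0=2mB'$ and error $\epsilon_1^2B/(2m)$.

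— If the result has positive gain, add it to $x^0$. Output $x^0$.

## 4. Validity

**Lemma 4.1.** Suppose $xs\le\Gamma$ before Step A. Afterwards $x$ is a flow, $s$ is a slack vector, $xs\le1.01\Gamma$, and $x(e)s(e)\ge\Gamma/P$ for every edge.

*Proof:* Every edge is used by some flow, so it lies on a cycle of $H_1$. The network is acyclic, so the $(r+1)$-parts are single vertices. Thus every level lies between $1$ and $r$.

If the reverse of $e$ is in $H_j$, then so is $e$, because $x(e)s(e)\le\Gamma$. Hence an edge of level $i$ satisfies
$$x(e)<20mw_i,\qquad s(e)\le\Gamma/w_i.$$
It also follows that the trees at stage $i$ use only edges of level $i$ and their reverses.

Before stage $i$ every $i$-part has net surplus zero, and afterwards every $(i+1)$-part does. So the result conserves flow. We claim that an edge of level $i$ changes by at most $3m\theta w_i$. By induction, the edges of lower levels have changed by at most $\theta w_i$ each. The total surplus at stage $i$ is therefore at most $m\theta w_i$, and each of the two trees carries at most this amount. This proves the claim.

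A tree decreases $x(e)$ only if its old value was at least $w_i$. So in every case the new value is at least $\theta w_i$.

Now consider the slack of an edge $e$ of level $i$. The numberings for indices below $i$ do not affect it. Those for indices above $i$ change it by at most
$$\sum_{j>i}m\theta\Gamma/w_j\le\theta\Gamma/(5w_i).$$
The numbering for index $i$ changes it by at most $m\theta\Gamma/w_i$.

If $e\in H_{i+1}$, its ends lie in different $(i+1)$-parts, and this last change is an increase of at least $\theta\Gamma/w_i$. Otherwise the old slack exceeded $\Gamma/(20mw_i)$. In both cases the new slack is at least $\theta\Gamma/(2w_i)$. The new product is therefore at least $\Gamma/P$.

By (1), the gap grows by at most $m(3m\theta+20m\cdot2m\theta)\Gamma\le\Gamma/100$. ∎

**Lemma 4.2.** In either execution of Step B, let $z^*$ minimize $qz^*$ over the circulations (respectively tensions) with $z^*\ge-u$. The vector $z$ returned satisfies $u+z\ge u/20$ and $qz\le qz^*/10+\Gamma/200$.

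*Proof:* An edge is present for at most nine scales. The scales for which $e$ is large satisfy
$$\sum_w mP^3w\le u(e)/P.\tag{2}$$
So $z\ge-(9+1/P)u/10$, which proves the first assertion.

By Lemma 4.1,
$$q(e)\bigl(u(e)+z^*(e)\bigr)\le q(u+z^*)\le qu\le2\Gamma\le2Pq(e)u(e).$$
Hence $|z^*|\le2Pu$. Decompose $z^*$ by Lemma 2.1 and consider a term with multiplier $\lambda$. All its edges have $u(e)\ge\lambda/(2P)$.

If all its edges have $u(e)>P\lambda$, discard the term. Its cost has absolute value at most $qu/P\le2\Gamma/P$. Otherwise some scale $w$ satisfies $\lambda/(4P^2)<w\le P\lambda$, and we assign the term to one such scale.

The terms assigned to $w$ contain no small edge, and their multipliers sum to at most $4mP^2w\le P^3w$. Their sum is therefore feasible for the unrounded problem of $w$. After multiplication by $1-P^{-2}$ it is feasible for the rounded problem.

Compare $z_w$ with this vector and add over $w$. Apart from the discarded terms there are three sources of error.

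— The factor $1-P^{-2}$ contributes $O(m\Gamma/P^2)$.

— Rounding $q$ contributes $O(\Gamma/P^2)$ for each of the at most $9m$ pairs of a scale and a present edge.

— Ignoring the cost on large edges contributes $O(\Gamma/P)$, by (2).

Thus $q\sum_wz_w\le qz^*+O(m\Gamma/P)$. Since $P\ge m^6$, the second assertion follows. ∎

**Corollary 4.3.** Refine maintains a flow and a slack vector with gap at most $\Gamma$. Hence Refine and Shortfall achieve the permitted error.

*Proof:* Let $z^*$ and $t^*$ be the two minimizers in Lemma 4.2. Then $x+z^*$ and $s+t^*$ are an optimal pair, so (1) gives $sz^*+xt^*=-xs$. By (1) again, the gap after Step C is at most
$$0.9\cdot1.01\Gamma+\Gamma/100\le\tfrac{15}{16}\Gamma.\qquad∎$$

**Lemma 4.4.** Let $\delta_j=\delta(\{\text{edges with label below }j\})$. Order returns a flow in which every edge with label $j$ carries at most $(3m^2)^r\delta_j$.

*Proof:* We use induction on $r$. For $r=0$, an acyclic flow carries at most the total positive supply on each edge, and this total is $\delta_0$.

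Let $r>0$. We have $\delta=\delta_h\le\delta_j$ for $j\le h$, and $y\le2\delta$ on edges between blocks. Both $N_1$ and $N_2$ have flows.

The vector $y+z$ lies between $y$ and $x_2$, so it is a flow of $N_2$. The vector $z$ decomposes into paths of total weight at most $\delta$. Hence $|z|\le\delta$, and $z$ brings at most $\delta$ into any block. Consequently, the supplies that $x_1'$ must meet differ from $\partial y_1$ by a vector that sums to zero on each block and has positive part at most $2\delta$ there.

Let $S$ be a nonempty proper subset of a block, closed for the edges of $N_1$. By the definition of a block, some edge of $N_1$ with $y(e)>2\delta$ enters $S$. So $\partial y_1(S)<-2\delta$. By Lemma 2.2, $x_1'$ exists. After cycle cancelling, $|z'|\le2\delta$.

An edge of $N_2$ with original label $j\le h$ carries at most $3\delta\le3\delta_j$. If $j>h$, it carries at most $x_2(e)$. A closed set for the labels below $j-h$ in $N_2$ expands to a closed set for the labels below $j$. So the induction hypothesis gives the bound for this edge.

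For $N_1$, let $j<h$ and let $S$ be a subset of a block $C$ that is closed for the edges of $N_1$ with label below $j$. Add to $S$ all other blocks reachable from $C$ by low edges in the contracted graph. The resulting set $S'$ is closed for all edges with label below $j$. Therefore
$$\delta_j\ge b(S')\ge\partial y(S')-\delta\ge\partial y_1(S)-(2m+1)\delta.$$
Adding over the blocks shows that the value of $\delta_j$ in $N_1$ is at most $m(2m+2)\delta_j$. An edge of $N_1$ with label $j$ thus carries at most
$$(3m^2)^{r-1}m(2m+2)\delta_j+2\delta_j\le(3m^2)^r\delta_j.\qquad∎$$

**Lemma 4.5.** Let $x^*$ be feasible for the original problem. Steps 0 and 0′ both produce a circulation with $\|x^0\|_d\le Q\|x^*\|_d$. It is feasible in Step 0, and within the tolerance of Theorem 1.2 in Step 0′.

*Proof:* In Step 0, let $e$ have label $j$. Every flow sends at least $\delta_j$ through edges at least as expensive as $e$, so it costs at least $c(e)\delta_j$. By Lemma 4.4, the flow found costs at most $Q$ times the minimum. That minimum is at most $\|x^*\|_d-\|a\|_d$, and the bound follows.

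For Step 0′, let $B^*$ be the largest candidate not exceeding $2m^2\|x^*\|_d/\epsilon$. Decompose $x^*$ by Lemma 2.1. Say that a cycle with multiplier $\lambda$ *serves* its edge $e$ if $f(e)>0$ and $\lambda\ge\epsilon f(e)/(2m^2)$. Drop the cycles that serve no edge. In each other cycle replace $\lambda$ by $\min(\lambda,F)$, where $F$ is the largest target of an edge it serves.

Every edge $e$ of such a cycle has $|d(e)|F\le2m^2\|x^*\|_d/\epsilon$. Since $|d(e)|F$ is a candidate, it is at most $B^*$. So the new circulation lies within the intervals for $B^*$. It falls short of each positive target by at most the fraction $\epsilon/(2m)$.

Hence every candidate $B\ge B^*$ is accepted, and the search returns some $B\le B^*$. Thus $\|x^0\|_d\le m^2B^*\le Q\|x^*\|_d$. Acceptance gives $x^0(e)\ge(1-\epsilon)f(e)$ whenever $f(e)>0$. All other capacities hold exactly. ∎

**Theorem 4.6.** *The output of the algorithm satisfies $(*)$ and the capacity conditions of the corresponding theorem.*

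*Proof:* The capacity conditions follow from Lemma 4.5. Fix a feasible $x^*$, and let $z^*$ be the residual circulation representing $x^*-x^0$. Let $\gamma$ be its gain and let $A=\|x^*-x^0\|_d$. Then $\gamma\le A$ and $\epsilon_1A\le\epsilon\|x^*\|_d$. It suffices to obtain gain at least $\gamma-\epsilon_1A$, so we may assume $\gamma>\epsilon_1A$.

Some cycle $C$ in the decomposition of $z^*$, with multiplier $\lambda$, has $-\lambda c(C)>\epsilon_1A/m$. Let $\bar c$ be the largest absolute cost on $C$, and let $\bar u\ge\lambda$ be the smallest capacity on $C$. Since $\lambda\bar c\le A$ and $-c(C)\le m\bar c$, we get
$$-c(C)>\epsilon_1\bar c/m,\qquad\bar c\,\bar u>\epsilon_1A/m^2.$$

For any $B\le\bar c\,\bar u$, sending $B/\bar c$ around $C$ is feasible in $R(B)$ and gains more than $\epsilon_1B/m$. All such candidates are accepted, so Step 1 returns some $B\ge\bar c\,\bar u$.

It follows that $B'>A$, and $z^*$ is feasible in $R(B')$. Since $B$ was accepted, the optimum of $R(B')$ is at least $\epsilon_1B/(2m)$. The error in Step 2 is therefore at most $\epsilon_1$ times this optimum. The gain obtained is at least $(1-\epsilon_1)\gamma\ge\gamma-\epsilon_1A$. ∎

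## 5. Running time

**Lemma 5.1.** An iteration of Refine takes two integer problems and $O(m\log m)$ further operations.

*Proof:* The parts and levels in Step A come from [Tn]. Stage $i$ involves only edges of level $i$. The changes of potential are added up along the forest of nested parts.

In Step B, the circulation problem for a scale is posed on the minor obtained by deleting the small edges and contracting the large ones. For tensions we contract the small edges and delete the large ones. After sorting the edges, all these minors can be built by successive contractions. We omit isolated vertices. The minors have at most $9m$ edges in total.

In the chosen units all data are integers of absolute value $O(P^8)$, and each is found by binary search. The disjoint union of the circulation problems is one integer problem. The disjoint union of the tension problems is the dual of another.

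It remains to extend the solutions to the large edges. For circulations, take a maximum spanning forest with respect to $u$. For every scale it spans the components of the large edges, so routing the imbalances in it gives entries of absolute value at most $mP^3w$. By linearity, we route the sum of all imbalances just once.

For tensions, shift the potential in each component of a minor into $[0,mP^3w]$ and use zero on the omitted vertices. These potentials are added up along the forest of contractions. ∎

**Lemma 5.2.** The scales can be chosen so that, on rational data, all numbers in $t$ iterations of Refine have size polynomial in $t$ and the size of its input.

*Proof:* In the first Step A, choose the scales from the given set itself, and call them $\omega_j$. After this step, an edge of level $j$ has $x(e)/\omega_j$ and $s(e)\omega_j/\Gamma_0$ between $m^{-O(1)}$ and $m^{O(1)}$.

Each Step C changes $x(e)$ and $s(e)$ by a factor between $1/20$ and $P^7$. So before every later Step A we have $x(e)s(e)\ge\Gamma/(400P)$. The scale of the level of $e$ then lies between $x(e)/(20m)$ and $400Px(e)$. Hence that step also changes both numbers by a polynomial factor only.

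With $O(\log m)$ doublings or halvings per edge and iteration, we can therefore take every later scale to be a power of two times some $\omega_j$. For the tension problems we use $\Gamma_0/\omega_j$ instead. Every flow value is then a linear combination of the capacities and the $\omega_j$. Every slack is a linear combination of the costs and the $\Gamma_0/\omega_j$. The coefficients are dyadic rationals with $O(t\log m)$ bits. ∎

*Proof of Theorem 1.2:* Steps 0′, 1 and 2 call Refine $O(\log m)$ times, and each call makes $O(\log(m/\epsilon))$ iterations. The candidates are selected by [FJ]. Now apply Theorem 4.6 and Lemmas 2.3, 5.1 and 5.2. ∎

*Proof of Theorem 1.1:* The networks $N_1$ and $N_2$ have disjoint edge sets, and their isolated vertices can be dropped. By Theorem 2.4, each of the $O(\log m)$ levels of Order takes $O(m^{1+\eta})$ operations. Steps 1 and 2 make $O(\log m\,(\log^2m+\log(1/\epsilon)))$ iterations of Refine. Replacing $\eta$ by $\eta/2$ gives the stated bound, and Theorem 4.6 gives correctness.

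As noted at the end of the Appendix, a maximum flow computation multiplies the common denominator of its data by a power of two with $O(\log^2m)$ bits. Otherwise Order only adds and subtracts, and its depth is $O(\log m)$. Together with Lemma 5.2, this bounds the sizes of all numbers. ∎

## 6. Appendix

We prove Theorem 2.4. Fix a small $\eta>0$; constants may depend on it. We follow Orlin's plan [O1] of contracting edges that carry much flow. As in the strong components algorithm of [CKLMP], a single interior point is maintained throughout the contractions. The new task is to add supplies to this point at a cost paid for by the decrease of a potential function.

We use the dynamic minimum-ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg. It represents its cycles by $m^{o(1)}$ edges and forest paths, and stores flow values in dynamic trees. We state it in the following form, with $\|z\|=\sum_e\ell(e)|z(e)|$.

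**Theorem 6.1** [CKLMP, Section 3]. *For some $\alpha=m^{o(1)}$ there is a deterministic structure for a graph of size $O(m)$ whose edges have lengths $\ell(e)>0$, gradients $\nabla(e)$ and tolerances, all in polynomial ranges. It stores a vector $h$, initially zero. After $m^{1+o(1)}$ preprocessing it supports the following in amortized time $m^{o(1)}$:*

— *inserting, deleting or updating an edge, and reading an entry of $h$;*

— *Step$(q,\sigma)$, for $\sigma$ at most every tolerance. This either certifies that $\nabla z\ge-q\|z\|$ for every circulation $z$, or adds to $h$ a circulation $z$ with $\|z\|\le\sigma$ and $\nabla z\le-q\sigma/\alpha$.*

*An edge is reported once $\ell(e)$ times the change of $h(e)$ since its last update or report exceeds twice its tolerance. It is not reported while this quantity is below its tolerance.*

We call $\sigma$ the *length* of a successful step. Write $v\equiv v'$ if $\partial v=\partial v'$, and let $\operatorname{opt}(a)=\min\{\|v\|:v\equiv a\}$.

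The first lemma combines Blackwell's approachability argument [Bl] with iteration on the residual, as in [Sh].

**Lemma 6.2.** Suppose all gradients are zero and all tolerances equal $\rho=m^{-o(1)}$. There is a procedure Route with the following property, for some $\beta=m^{o(1)}$ independent of $\rho$. Given a polynomially bounded vector $a$ with $k$ nonzero entries, it changes $h$ by a vector $\equiv a$, up to an explicit remainder of $\ell_1$-norm at most $m^{-100}$. Its steps have total length $L\le\beta\max(\operatorname{opt}(a),1/m)$, and it takes time $m^{\eta+o(1)}(k+L+1)$.

*Proof:* We describe one stage. Let $R=\Theta(m^\eta)$ be a power of two. Put $W=\|a\|_1$ and $\omega(e)=|a(e)|+W/k$. Insert a parallel copy of each edge in the support of $a$. We keep a residual vector $r$ on the copies, initially zero, and measure it by
$$\Pi=\frac R2\sum_e\frac{r(e)^2}{\omega(e)}.$$

We also keep a guess $B$, initially $1/m$. The copies have length $B/W$ and tolerance $\tau=B/(50\alpha Rk)$. Their gradients $Rr(e)/\omega(e)$ are updated on each report, so they are correct to within $3/(50\alpha)$.

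Repeat the following $R$ times. Add $a/R$ to $r$ and update the copies. While $\nabla a>W$, call Step$(W/(2B),\min(\rho,\tau))$ and add the change on the copies to $r$. If the call returns a certificate, double $B$ and update the copies.

Suppose $B\ge\operatorname{opt}(a)$. Take a shortest $v\equiv a$ on the original edges together with $-a$ on the copies. This is a circulation of norm at most $2B$ and gradient below $-W$, so no certificate is returned. Hence $B\le\max(2\operatorname{opt}(a),1/m)$.

A step of length $\sigma$ changes $r$ by at most $\sigma W/B$ in $\ell_1$-norm. It therefore decreases $\Pi$ by at least
$$\Bigl(\frac12-\frac3{50}-\frac1{100}\Bigr)\frac{\sigma W}{\alpha B}\ge\frac{\sigma W}{4\alpha B}.$$
Each addition of $a/R$ increases $\Pi$ by at most $2W/R$. So $\Pi\le2W$ throughout, and the steps made with one value of $B$ have total length at most $8\alpha B$. At most $O(\alpha^2Rk)$ of them are shorter than $\rho$.

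At the end, the Cauchy–Schwarz inequality gives $\|r\|_1\le W\sqrt{8/R}$. Moreover, $r$ plus the change on the original edges is $\equiv a$. Thus $\operatorname{opt}(r)\le33\alpha\max(\operatorname{opt}(a),1/m)$.

Delete the copies and repeat with $r$ in place of $a$. After $O(1)$ stages the residual is small enough, so $\beta=(33\alpha)^{O(1)}$. ∎

We keep the remainders in explicit counters and regard them as part of $h$. Their total effect on any norm below is negligible.

**The interior point.** Add a root with supply zero, joined to and from every vertex by edges of cost one. Give the original edges cost zero. By Lemma 2.2, an optimal flow in this network restricts to a maximum flow. Call the cost vector $c$. For the analysis, fix an integral optimal slack vector $s^*$. Its entries are $0$, $1$ or $2$. An edge is *tight* if $s^*(e)=0$.

Put $X=m^3$, $\zeta=m^{-20}$ and $\phi(t)=1/t-\ln t$. We maintain a growing set $Z$ of edges and a vector $x$ that is positive outside $Z$. Initially $Z$ is empty and $x$ is the all-ones vector $\mathbf1$. The length $\ell(e)$ is $-\phi'(x(e))$ outside $Z$ and $\zeta$ on $Z$. Define
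$$\Psi=s^*x+\sum_{e\notin Z}\phi(x(e))+|Z|\,\phi(2X).$$
Initially $\Psi\le3m$.

An edge will join $Z$ when its value lies between $X/2$ and $2X$, which does not increase $\Psi$. We shall see that $\Psi=O(m\log m)$ throughout. By induction, all edges of $Z$ are then tight and
$$s^*x+\sum_{e\notin Z}1/x(e)\le m^2.\tag{3}$$
Indeed, by (3) an edge with value at least $X/2$ is tight. Also by (3), all lengths lie between $\zeta$ and $2m^4$.

The parameter $\kappa=m^{-o(1)}$ is fixed below, and $\rho=\kappa/(\alpha\log m)$. We use two structures from Theorem 6.1, with tolerance $\rho$. The first has gradient $c-\ell$ outside $Z$ and $c$ on $Z$. The second serves Route.

When either structure reports an edge, we *refresh* it: we compute $x(e)$ and update the edge in both structures. Reports during Route are handled at the end of that call. Lemma 6.3 will show that the stored lengths are correct to within a factor $1\pm O(\rho)$. From now on norms refer to the true lengths, and we double $\beta$ to allow for this.

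To *center*, call Step$(\kappa,\rho)$ on the first structure, adding each circulation to $x$, until a certificate is returned. Before each call, move to $Z$ the edges whose last refreshed value is at least $X$. Since $cz=s^*z$ for circulations, each successful step decreases $\Psi$ by at least
$$\kappa\rho/\alpha-O(\rho^2)\ge\kappa\rho/(2\alpha).$$
By linear programming duality, the certificate implies that some vector $s$, differing from $c$ by a tension, satisfies
$$|s-\ell|\le2\kappa\ell\ \text{ outside }Z,\qquad|s|\le\kappa\zeta\ \text{ on }Z.\tag{4}$$
We center once at the start.

**Loading.** A vector $a$ with entries in $[0,m^5]$ is *admissible* if $a\equiv y+y'$, where $\|y'\|_1\le\zeta$ and $y$ is supported on tight edges, is nonnegative outside $Z$, and satisfies $|y|\le m^6$. The algorithm does not know $y$.

Put $\Phi=m^{-2}+\sum_{e\notin Z}\ell(e)y(e)$. Then $\operatorname{opt}(a)\le\Phi\le m^{12}$. Since $s-s^*$ is a tension, at a centered point (4) gives
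$$(s-s^*)v\ge\Phi/2-m^{-2}\quad\text{for all }v\equiv a.\tag{5}$$

To *load* $a$, first add $m^{-12}a$ to $x$ and center. Then, for $\lambda=m^{-12},2m^{-12},\dots,1/2$, add a vector $\equiv\lambda a$ by the following recursion. Let $K=\Theta(m^\eta)$ be a power of two.

Each node of the recursion has an implicit vector $v$ and a bound $U\ge\|v\|$. At the top node, $v=\mathrm{Route}(\lambda a)$, and $U$ is twice the length of the steps of that call.

— If $U\le\rho$, the node is a *leaf*. Add $v$ to $x$ and center.

— Otherwise create and process $K$ children, one after another. When a child is created, let $F$ be the set of edges reported since the start of its parent's Route call. The child's vector is
$$v|_{E\setminus F}/K+\mathrm{Route}(v|_F/K).$$
Its bound is $2U/K$ plus twice the length of the steps of this call.

The bound is valid because lengths outside $F$ have not doubled. A node of depth $i$ has vector $\equiv\lambda K^{-i}a$. Every Route call and every leaf begins at a centered point.

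Let $\hat\Phi$ be the maximum of $1$ and the values of $\lambda\Phi$ at the Route calls made so far in this load. For a node of depth $i$ we have
$$v|_F\equiv\lambda K^{-i}a-v|_{E\setminus F},\qquad\text{so}\qquad\operatorname{opt}(v|_F)\le\hat\Phi K^{-i}+2U.$$
A node with children has $U>\rho\ge K/m$. By Lemma 6.2, each child has bound at most $8\beta(U+\hat\Phi K^{-i})/K$. By induction, a node of depth $i$ has $U\le(16\beta)^{i+1}\hat\Phi K^{-i}$. So the depth is $O(1)$.

Regard the initial piece $m^{-12}a$ as a leaf, and let $M$ be the sum of $U$ over all nodes of the load created so far. We have shown that
$$M\le\Lambda\hat\Phi\tag{6}$$
for some $\Lambda=m^{o(1)}$ that depends only on $\beta$, $\eta$ and $m$. We now fix $\kappa=1/(\alpha\Lambda\log m)$.

**Lemma 6.3.** An entry of $x$, or of the vector of an unfinished node, can be read in amortized time $m^{o(1)}$. Between refreshes of $e$, the change of $x(e)$ times its stored length is $O(\rho)$.

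*Proof:* For each depth, keep two further copies of the second structure. They replay its operations, pausing at the start and at the end of the Route call of the unfinished node of that depth. We can then read any entry of the result of that call.

A child's vector is $1/K$ times its parent's plus a *correction*, namely the result of Route minus its explicit argument. For a top node, take the correction to be its vector. The leaves have added to $x$ the full correction of every finished node, and a known fraction of the corrections of the $O(1)$ unfinished nodes. So the two structures, the copies, and one counter per edge for the explicit parts determine $x(e)$.

When $e$ is refreshed, it belongs to the set $F$ of every unfinished node. Their later children inherit nothing on $e$. Until the next refresh, the change of $x(e)$ therefore has four parts:

— the contribution of the current leaf;

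— the changes made by centering;

— the results of later Route calls, of which all but $O(1)$ have been added in full;

— the initial pieces of later loads.

In units of length, the first part is $O(\rho)$. So are the second and third, because $e$ has not been reported again. Each initial piece has norm at most $2m^{-2}$, and there will be $O(m\log m)$ loads, so the fourth part is $O(\rho)$ as well. ∎

**Lemma 6.4.** Suppose an admissible load with $k$ nonzero entries begins at potential $\Psi_0$. Then $\Psi\le\Psi_0+3/2$ throughout the load. If it ends at potential $\Psi_1$, it takes amortized time $m^{2\eta+o(1)}(k+\Psi_0-\Psi_1+2)$.

*Proof:* Consider any moment of the load, and let $L$ be the total length of the centering steps so far. By (4) and (5), a leaf with vector $v\equiv\mu a$ increases $\Psi$ by at most
$$(s^*-s)v+3\kappa\|v\|\le\mu m^{-2}+3\kappa\|v\|.$$
The values $\mu$ sum to at most one. Put
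$$D=\Psi_0-\Psi+1+3\kappa M.$$
Then $0\le L\le2\alpha D/\kappa$. Also, $\Psi_0-\Psi'\le D$ for every earlier value $\Psi'$ in this load.

Take an earlier Route call, with parameter $\lambda$, point $x'$, potential $\Psi'$ and vector $s$ as in (4). Let $x_0$ be the point at the start of the load. Then $x'-x_0\equiv\mu a$ with $\lambda\le\mu\le1$. Write
$$\Psi_0-\Psi'=(s-s^*)(x'-x_0)+\sum_e\bigl[\phi_{0,e}-\phi'_e+s(e)(x_0(e)-x'(e))\bigr],$$
where $\phi_{0,e}$ and $\phi'_e$ denote the $\phi$-terms of $e$ in $\Psi_0$ and $\Psi'$.

If $e\notin Z$ at that call, convexity of $\phi$ gives
$$\ell(e)(x_0(e)-x'(e))\ge\phi'_e-\phi_{0,e}.$$
By (4), the bracket is then at least $-2\kappa|\phi_{0,e}-\phi'_e|$. If $e\in Z$, it is at least $-\kappa\zeta|x_0(e)-x'(e)|$. In both cases the loss is $O(\kappa)$ times the contribution of $e$ to the norms of the moves made. Using (5),
$$\lambda\Phi\le2D+1+O(\kappa)(M+L)=O(\alpha D+\kappa M+1).$$

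By (6) and the choice of $\kappa$, it follows that $M=O(\alpha\Lambda)(D+1)$. Hence $3\kappa M\le(D+1)/2$, and
$$0\le D\le2(\Psi_0-\Psi)+3.$$
This proves the first assertion. It also gives $M+L\le m^{o(1)}(\Psi_0-\Psi+2)$.

There are $O((M+L)/\rho)$ reports and $O(KM/\rho+\log m)$ nodes. A report enters the set $F$ of $O(1)$ nodes, so it contributes to the arguments of $O(K)$ Route calls. Lemmas 6.2 and 6.3 now give the time bound. ∎

*Proof of Theorem 2.4:* Call the connected components of $(V,Z)$ *clusters*, and put $Y=8mX$. While some cluster not containing the root has nonzero supply, perform the following round.

— Let $\Delta$ be the largest absolute supply of such a cluster, divided by $Y$.

— For each such cluster $C$, choose a vertex. Put $|b(C)|/\Delta$ on its edge to the root if $b(C)>0$, and on its edge from the root otherwise.

— Round these values down to multiples of $\zeta/m$, and load the resulting vector.

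*The load is admissible.* Take an optimal flow divided by $\Delta$, contract the clusters, and cancel cycles. Extend the result through spanning trees of the clusters so that it is $\equiv$ the unrounded load. This gives $y$, and the rounding error is $y'$.

*The rounds are fast.* During a load, each edge that stays outside $Z$ changes by at most $2X$. Afterwards every cluster therefore satisfies $|b(C)|/\Delta\le2mX+1\le Y/2$. So $\Delta$ at least halves in each round.

A cluster whose rounded load is nonzero is thus merged within $O(\log m)$ rounds. Altogether there are $O(m\log m)$ rounds and nonzero load entries, and we find these entries with a heap. By Lemma 6.4, $\Psi=O(m\log m)$ throughout, as was assumed. Since also $\Psi\ge-m\ln(2X)$, the initial centering and the rounds take $m^{1+2\eta+o(1)}$ operations.

*Recovering the flow.* Let $\Delta(e)$ be the value of $\Delta$ in the round in which $e$ joined $Z$. We count the initial centering as part of the first round. (If $b=0$, there is nothing to do.) We claim that some optimal flow carries at least $\Delta(e)$ on every $e\in Z$.

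Let $S$ be closed for the tight edges. By Lemma 2.2, it suffices to show that $-b(S)$ is at least the sum of $\Delta(e)$ over the edges of $Z$ entering $S$. If there are none, this holds because the tight edges support a flow.

Otherwise consider the moment at which the first of them joins $Z$, in a round with unit $\Delta$. Until then $S$ is a union of clusters. Hence $\partial x(S)$ is within one of $\partial\mathbf1(S)+tb(S)$ for some $0\le t\le2/\Delta$. The inflow to $S$ is at least $X/2$, and by (3) the outflow is at most $m^2$. So $tb(S)\le-2m$, and $-b(S)\ge m\Delta$. This proves the claim.

Let $T$ be the forest of those edges that merged two clusters on joining $Z$. All final clusters have supply zero, so there is a unique signed vector $x^T$ on $T$ with $\partial x^T=b$. Deleting $e\in T$ splits its tree into two unions of clusters from the start of the round of $e$. Hence $|x^T(e)|\le mY\Delta(e)$.

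By Lemma 2.3, find a slack vector that vanishes on $Z$; one exists, since $s^*$ is such a vector. Its dual objective value is $cx^T$, the same as that of $s^*$. So it is optimal, and the optimal flows are exactly the flows on the edges where it vanishes.

On these edges put $f=\Delta(e)-x^T(e)$ for $e\in T$, and $f=0$ otherwise. By the claim there is a circulation $z\ge f$, and a basic one has entries at most $\sum|f|$. Call Shortfall with the intervals $[\min(f,0),\sum|f|]$ and error $1/(mY+1)$. The result satisfies $z\ge f-\Delta(e)$ on $T$ and $z\ge0$ elsewhere. Thus $x^T+z$ is an optimal flow.

This last call makes $O(\log m)$ iterations of Refine, which does not use Theorem 2.4. Replacing $\eta$ by $\eta/3$ gives the stated time bound. ∎

The loads involve only numbers of polylogarithmic precision, and each $\Delta$ is a sum of supplies divided by a power of two. In the final call, the scales $\omega_j$ of Lemma 5.2 are capacities or $m$ times targets. So on rational data the output has the common denominator of the supplies multiplied by a power of two with $O(\log^2m)$ bits.

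## Conclusion

We have shown that a feasible circulation satisfying $(*)$ can be found in $O(m^{1+\eta}\log(1/\epsilon))$ operations, for every fixed $\eta>0$ and arbitrary finite real data. If a relative error $\epsilon$ in the capacities is allowed, the problem reduces to $O(\log m\log(m/\epsilon))$ problems of linear size with polynomially bounded integer data. Our method does not determine the flow on edges whose effect on the cost is negligible. It therefore leaves open whether an exact optimum can be found in almost-linear strongly polynomial time.
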